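# Multilinear 0–1 optimization with negative linear terms: the limits of sign-pattern tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchheim, Crama and Rodríguez-Heck gave a polynomial-time test for whether the signs of the nonlinear coefficients of a multilinear 0–1 polynomial guarantee that its standard linearization is exact. We show that the question becomes coNP-complete when the signs of the linear coefficients are also taken into account. This holds even if all linear coefficients are negative and all positive monomials are quadratic. It is in fact NP-hard to distinguish patterns for which the standard linearization is exact from patterns of size $N$ for which every exact linear or semidefinite strengthening has size at least $2^{N^{1/100}}$. The construction uses negative monomials of unbounded degree. When each linear coefficient is either negative or unrestricted, this is unavoidable unless P = NP: for such patterns we characterize exactness by forbidden cycles and give a polynomial-time test for every fixed degree.

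**Keywords—** multilinear 0–1 optimization, standard linearization, sign pattern, balanced matrix, coNP-completeness

## 1 Introduction

Let $H=(V,E)$ be a hypergraph whose edges have at least two vertices, and write $x^e=\prod_{i\in e}x_i$. We are interested in the problem

$$\max_{x\in\{0,1\}^V} f(x)=\sum_{i\in V}c_ix_i+\sum_{e\in E}a_ex^e. \tag{1}$$

Its *standard linearization* is the linear program of maximizing $L_f(x,y)=\sum_i c_ix_i+\sum_e a_ey_e$ over the polytope $P_H\subseteq[0,1]^{V\cup E}$ given by

$$y_e\le x_i\quad(i\in e\in E),\qquad\qquad y_e\ge 1-\sum_{i\in e}(1-x_i)\quad(e\in E).$$

Buchheim, Crama and Rodríguez-Heck [2] determined when the signs of the coefficients $a_e$ force all optimal vertices to be integer. This happens precisely when the signed hypergraph has no negative special cycle. Equivalently, an associated matrix is balanced, so the condition can be tested in polynomial time. Their theorem leaves the coefficients $c_i$ arbitrary, and they point out that a sufficiently negative linear term can restore integrality [2, Remark 2].

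Sometimes the sign of a linear term is enough, whatever its magnitude. Knowing only that certain variables have a cost therefore enlarges the class of patterns for which the standard linearization is exact. In this article we ask how much of the theorem of [2] remains valid for the larger class.

We show that a characterization by cycles and balanced matrices remains, but the efficient test does not, unless P = NP. Moreover, the difficulty cannot be avoided by passing to a stronger relaxation: recognizing exact patterns is coNP-hard for every linear or semidefinite strengthening of $P_H$ of polynomial size. We also locate the source of the hardness. When each linear coefficient is negative or unrestricted, exactness of $P_H$ can be tested in polynomial time for each fixed degree.

## 2 Definitions and statement of the main results

**Definition 1.** A *pattern* $\Sigma=(H,s,W)$ consists of a hypergraph $H=(V,E)$, signs $s\in\{-1,1\}^E$, and a set $W\subseteq V$. Its *size* is $N=|V|+\sum_{e\in E}|e|$. A polynomial (1) *conforms* to $\Sigma$ if $\operatorname{sgn}(a_e)=s_e$ for all $e\in E$ and $c_i<0$ for all $i\in W$.

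A *relaxation* is a compact convex set $P\subseteq P_H$ containing all integer points of $P_H$. It is *exact for $\Sigma$* if $\max_P L_f=\max_{\{0,1\}^V}f$ for every conforming $f$. We call $\Sigma$ *exact* if $P_H$ is exact for $\Sigma$.

The conforming polynomials form an open set, so any optimal vertex can be made uniquely optimal by a small perturbation. Hence $\Sigma$ is exact if and only if all optimal vertices of $P_H$ are integer for all conforming $f$. The setting of [2] is $W=\emptyset$.

Let $E^+$ and $E^-$ be the sets of positive and negative edges. The monomials that may have a positive or a negative coefficient are indexed, respectively, by

$$F^+=E^+\cup\{\{i\}:i\in V\setminus W\},\qquad F^-=E^-\cup\{\{i\}:i\in V\}.$$

If a vertex $i$ lies in no member of $F^+$, then setting $x_i=0$ and $y_e=0$ for all $e\ni i$ keeps a point in $P_H$ and does not decrease $L_f$. Deleting $i$ and the edges containing it thus changes neither optimal value. We may therefore assume that $\Sigma$ is *reduced*, meaning that $F^+$ covers $V$.

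**Definition 2.** A set $U\subseteq V$ is *closed* if every vertex outside $U$ lies in a member of $F^+$ disjoint from $U$. Equivalently, $U$ is of the form $U_Z=V\setminus\bigcup Z$ with $Z\subseteq F^+$.

The *components* of $U$ are those of the graph on $U$ in which two vertices are adjacent when a positive edge contains both. The matrix $M(U)$ has a row for each $e\in E^-$, a column for each component $K$ of $U$, and entries $|e\cap K|$.

A *cycle submatrix of order $p\ge3$* is a $p\times p$ submatrix that is the incidence matrix of a cycle. A 0/1 matrix is *balanced* if it has no cycle submatrix of odd order.

As in [2], a *special cycle* $C$ is a cyclic sequence $(i_1,e_1,\dots,i_p,e_p)$, $p\ge2$, of distinct vertices and distinct edges such that $e_j\cap V_C=\{i_j,i_{j+1}\}$, where $V_C=\{i_1,\dots,i_p\}$. It is *negative* if an odd number of its edges are negative.

**Definition 3.** A special cycle $C$ is *exposed* if every vertex outside $V_C$ that belongs to a negative edge of $C$ lies in a member of $F^+$ disjoint from $V_C$.

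**Theorem 1.** *For a reduced pattern $\Sigma$, the following statements are equivalent:*

*(a) $\Sigma$ is exact.*

*(b) $M(U)$ is a balanced 0/1 matrix for every closed set $U$.*

*(c) No negative edge has two vertices in the same component of $V$, and no negative special cycle is exposed.*

**Remark 1.** If a negative edge has two vertices in one component of $V$, a shortest positive path between two of its vertices closes a negative special cycle. Moreover, all special cycles are exposed if $W=\emptyset$, or if all negative edges have size two. In both cases, (c) just forbids negative special cycles, which is the condition of [2]. In particular, for quadratic functions the set $W$ matters only through the reduction step.

**Remark 2.** Let $E^+=\{\{1,4\}\}$ and $E^-=\{\{1,2\},\{1,3\},\{2,3,4\}\}$. The only negative special cycle has vertices $1,2,3$. It is exposed for $W=\emptyset$ but not for $W=\{4\}$, so the information $c_4<0$ makes the pattern exact.

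The first condition in (c) cannot be dropped. The pattern of $\sum_{i=1}^3(3x_ix_4-x_i-x_4)-3x_1x_2x_3$, with $W=V$, has no exposed negative special cycle. Yet the integer optimum is 1, while $L_f$ reaches 2 when all $x_i$ equal $2/3$.

The *size* of a convex set is the least $q$ such that the set is a linear image of an affine section of the cone of positive semidefinite $q\times q$ matrices. A polytope having an extended formulation with $q$ inequalities has size at most $q$. Our main result is the following lower bound.

**Theorem 2.** *From a 3-CNF formula $\varphi$ one can construct in polynomial time a reduced pattern $\Sigma_\varphi$, of size $N$, in which $W=V$ and the positive edges have size two and form a forest, such that:*

*(i) if $\varphi$ is unsatisfiable, then $\Sigma_\varphi$ is exact;*

*(ii) if $\varphi$ is satisfiable, then $\Sigma_\varphi$ is not exact, and every relaxation that is exact for $\Sigma_\varphi$ has size at least $2^{N^{1/100}}$.*

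**Corollary 1.** *Deciding whether a pattern is exact is coNP-complete. More generally, assign to every pattern $\Sigma$ a relaxation $P(\Sigma)$ whose size is less than $2^{N^{1/100}}$ for all large $N$. Then deciding whether $P(\Sigma)$ is exact for $\Sigma$ is coNP-hard.*

*Proof.* A closed set violating Theorem 1(b), together with the offending entry or submatrix, certifies that a reduced pattern is not exact.

For hardness, repeat clauses of $\varphi$ until $N$ is large enough. If $\varphi$ is unsatisfiable, then $P(\Sigma_\varphi)\subseteq P_H$ is exact by (i). Otherwise it is not exact, by (ii). □

The corollary applies, for instance, to every fixed level of the Sherali–Adams hierarchy over $P_H$. The negative edges of $\Sigma_\varphi$ have unbounded size, and the next theorem shows that this is necessary unless P = NP.

**Theorem 3.** *If all edges have size at most $d$, where $d\ge2$, then exactness of a pattern can be decided in time $N^{O(d^2\log d)}$.*

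**Remark 3.** The lower bounds carry over to models in which linear coefficients may also be prescribed to be positive or zero, since these models contain the case $W=V$. Theorems 1 and 3 do not cover such prescriptions. We also leave open the complexity when only the negative edges have size bounded by a constant $d\ge3$.

For $W=\emptyset$, the characterization in [2] builds on work of Hansen and Simeone [12] and Crama [6]. Its unsigned version was also proved by Del Pia and Khajavirad [7]. Exactness theorems for stronger relaxations of higher-degree problems, such as those in [7, 8], are stated in terms of the unsigned hypergraph. For quadratic functions, Weller [18] and Michini [17] characterize by excluded minors the sign patterns for which the triangle and cycle relaxations are exact. Weller's condition includes the signs of the linear terms and is efficiently testable. Corollary 1 shows that, unless P = NP, no efficiently testable analogue exists in unbounded degree.

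The closest hardness results known to us concern other questions. Iwata and Kakimura [13] treat sign-solvability of linear programs, and Del Pia and Xu [9] treat adjacency on the multilinear polytope. Ding, Feng and Zang [10] prove that recognizing integral set covering polyhedra is coNP-complete. Their result does not imply ours: in (1) every covering constraint may be violated at a price, and without positive edges this leads back to balancedness.

## 3 Proof of the characterization

Throughout, $\Sigma$ is reduced and $y_{\{i\}}$ stands for $x_i$. Every conforming polynomial can be written as

$$f=\sum_{g\in F^+}\alpha_gx^g-\sum_{e\in F^-}\beta_ex^e,\qquad \alpha,\beta\ge0. \tag{2}$$

Conversely, every polynomial (2) is a limit of conforming ones.

**Lemma 1.** *Any union of components of a closed set $U$ is closed.*

*Proof.* A vertex outside $U$ lies in a member of $F^+$ that misses $U$. A vertex in an omitted component lies in some member of $F^+$, and that member meets no other component of $U$. □

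**Lemma 2.** *Let $P$ be exact for $\Sigma$ and let $(x,y)\in P$. Then there is a random vector $\xi\in\{0,1\}^V$ with $\mathbb E\,\xi^g\ge y_g$ for all $g\in F^+$ and $\mathbb E\,\xi^e\le y_e$ for all $e\in F^-$.*

*Proof.* Otherwise the vector $((y_g)_g,(-y_e)_e)$ is not dominated by any convex combination of the vectors $((z^g)_g,(-z^e)_e)$, $z\in\{0,1\}^V$. A separating hyperplane then has a nonnegative normal $(\alpha,\beta)$. It yields a polynomial (2) with $L_f(x,y)>\max f$. The same inequality holds for a nearby conforming polynomial, contradicting exactness. □

We begin with the implication from (a) to (b).

**Proposition 1.** *If $\Sigma$ is exact and $U$ is closed, then $M(U)$ is a balanced 0/1 matrix.*

*Proof.* Let $U'$ be a union of components of $U$, and let $0<\theta<1$. Put $x_i=1-\theta$ on $U'$ and $x_i=1$ elsewhere. Put $y_g=\min_{i\in g}x_i$ for $g\in E^+$ and $y_e=\max\{0,1-\theta|e\cap U'|\}$ for $e\in E^-$. This point lies in $P_H$. Let $\xi$ be given by Lemma 2.

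By Lemma 1, each $i\notin U'$ lies in some $g\in F^+$ with $y_g=1$, so $\xi_i=1$ almost surely. If $i\in U'$ and $i\in g\in F^+$, then

$$1-\theta\le\mathbb E\,\xi^g\le\mathbb E\,\xi_i\le1-\theta,$$

so $\xi_i=\xi^g$ almost surely. Thus $\xi$ is almost surely constant on each component of $U'$, where it equals 1 with probability $1-\theta$.

Suppose that an entry $q=|e\cap K|$ is at least 2. Taking $U'=K$ and $\theta=1/q$ gives $y_e=0<1-\theta=\mathbb E\,\xi^e$, a contradiction.

Suppose next that $M(U)$ has an odd cycle submatrix. Let $U'$ be the union of its columns and let $\theta=1/2$. All its rows have $y_e=0$, so consecutive columns never both take the value 1. As each takes this value with probability $1/2$, consecutive columns take complementary values. This is impossible on an odd cycle. □

For the converse we need two classical results. For a 0/1 matrix $A$, let $Q(A)=\{v: Av\ge\mathbf 1,\ \mathbf 0\le v\le\mathbf 1\}$.

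**Theorem 4** (Berge [1]; see [5]). *If $B$ is a balanced 0/1 matrix and $Bu=\mathbf 1$ has a nonnegative solution, then it has a 0/1 solution.*

**Theorem 5** (Lehman [16]; see [5, Chapter 4]). *If $Q(A)$ is not integral, then it has a vertex $\bar v$ whose set $I$ of fractional coordinates is nonempty and satisfies one of the following conditions:*

*(1) All coordinates in $I$ equal $1/r$ for some integer $r\ge2$.*

*(2) After relabelling, $I=\{0,1,\dots,t\}$ with $t\ge2$, and each of $\{0,1\},\dots,\{0,t\},\{1,\dots,t\}$ is the intersection of $I$ with the support of a row tight at $\bar v$.*

This is Lehman's structure theorem applied to a minimally nonideal minor of $A$, which corresponds to a face of $Q(A)$. Case (2) is the degenerate projective plane.

**Proposition 2.** *If $M(U)$ is a balanced 0/1 matrix for all closed $U$, then $\Sigma$ is exact.*

*Proof.* Introduce variables $w_g$ for $g\in F^+$ and $\sigma_e$ for $e\in F^-$. For each $e\in F^-$ and each choice of sets $g_i\in F^+$ with $i\in g_i$ $(i\in e)$, consider the inequality

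$$\sigma_e+\sum_{i\in e}w_{g_i}\ge1. \tag{3}$$

Since $M(V)$ is a 0/1 matrix, the $g_i$ in one inequality are distinct. So (3) defines a 0/1 matrix $A$.

It suffices to prove that $Q(A)$ is integral. Indeed, let $f$ be as in (2). A point of $P_H$ gives the point $w_g=1-y_g$, $\sigma_e=y_e$ of $Q(A)$, with

$$L_f(x,y)=\textstyle\sum_g\alpha_g(1-w_g)-\sum_e\beta_e\sigma_e.$$

Conversely, given an integer point of $Q(A)$, let $x$ be the incidence vector of $\bigcup\{g:w_g=0\}$. Then $x^g\ge1-w_g$, and $x^e\le\sigma_e$ by (3). So $f(x)$ is at least the right-hand side above.

Assume that $Q(A)$ is not integral, and take $\bar v=(\bar w,\bar\sigma)$ from Theorem 5. Let $U=U_Z$ with $Z=\{g:\bar w_g=0\}$. Form a matrix $B$ with rows $e\in F^-$, a column with entries $|e\cap K|$ for each component $K$ of $U$, and a unit column at row $e$ for each fractional $\bar\sigma_e$. It arises from $M(U)$ by adding rows with at most one 1 and then unit columns, so it is balanced.

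Define a map $\kappa$ from fractional variables to columns of $B$. It sends $\sigma_e$ to its unit column, and $w_g$ to the component of $U$ that meets $g$, if there is one.

Call a row (3) *active* if it is tight at $\bar v$ and contains a fractional variable. Such a row contains no variable of value 1. Each of its sets $g_i$ minimizes $\bar w_g$ over $g\ni i$, since otherwise another choice would violate (3). Therefore $\bar w_{g_i}$ is fractional precisely when $i\in U$. It follows that

$(*)$ $\kappa$ maps the fractional variables of an active row for $e$ bijectively onto the support of row $e$ of $B$.

In case (1), let $B'$ consist of the rows $e$ of $B$ for which (3) has an active row. By $(*)$, each has exactly $r$ ones. Theorem 4 gives a 0/1 vector $u$ with $B'u=\mathbf1$. Replace each fractional coordinate $v$ of $\bar v$ by $u_{\kappa(v)}$, or by 0 if $\kappa(v)$ is undefined. By $(*)$, the resulting integer vector satisfies with equality every constraint tight at $\bar v$. This contradicts the fact that $\bar v$ is a fractional vertex.

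In case (2), any two fractional variables share an active row, so $\kappa$ is injective. By $(*)$, the rows with traces $\{0,1\}$, $\{0,2\}$ and $\{1,\dots,t\}$ give a cycle submatrix of order 3 on the columns $\kappa(0),\kappa(1),\kappa(2)$. This contradicts the balancedness of $B$. □

The next proposition completes the proof of Theorem 1.

**Proposition 3.** *Conditions (b) and (c) are equivalent.*

*Proof.* The first part of (c) says that $M(V)$ is a 0/1 matrix, and then so is every $M(U)$. Assume that this holds.

Let $C$ be an exposed negative special cycle, and let $Z$ consist of the members of $F^+$ disjoint from $V_C$. Each negative edge of $C$ meets $U_Z$ in exactly two vertices, which lie in different components. These edges form an odd closed walk in a loopless multigraph on the components of $U_Z$. The walk contains an odd cycle, so $M(U_Z)$ is not balanced.

Conversely, suppose that $M(U)$ has an odd cycle submatrix with rows $e_j$ and columns $K_j$, where $K_j$ meets $e_j$ and $e_{j+1}$. Join the vertex of $e_j\cap K_j$ to the vertex of $e_{j+1}\cap K_j$ by a shortest path of positive edges with vertices in $K_j$. These paths and the edges $e_j$ form a negative special cycle. The remaining vertices of the edges $e_j$ lie outside $\bigcup_jK_j$, which is closed by Lemma 1. Hence the cycle is exposed. □

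## 4 Proof of the lower bound

We first encode satisfiability by odd cycles that contain none of a list of forbidden sets. This step adapts the familiar reduction for paths avoiding forbidden pairs [11]. The main task is then to enforce the forbidden sets using signs alone, without creating other obstructions.

Let $\varphi$ have $m$ clauses and at most $3m$ variables. By repeating clauses, we may assume that $m$ exceeds any given constant.

**The graph.** Start with vertices $1,\dots,m$ and join each pair $i<j$ by its own *chain*. A chain has one gadget for each variable of $\varphi$, consisting of two parallel paths of length $2m$ labelled by the two literals of that variable. The gadgets are placed in series and followed by a single edge. Each chain is bipartite, and its end-to-end paths have odd length. Call the resulting graph $G$.

For each chain and each $t\le m$, form the set consisting of the $t$-th inner vertex of every path in that chain whose label occurs in the $t$-th clause. This gives disjoint nonempty sets $T_1,\dots,T_k$, where $k=m\binom m2$. A *transversal* contains one vertex from each $T_c$.

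**Lemma 3.** *If $\varphi$ is unsatisfiable, then deleting any transversal from $G$ leaves a bipartite graph. If $\varphi$ is satisfiable, then some transversal misses an end-to-end path in every chain.*

*Proof.* In each chain, a transversal selects one literal from each clause. If $\varphi$ is unsatisfiable, two selected literals are complementary, so the chain is cut. Every remaining cycle then lies within one chain and is even. If $\varphi$ is satisfiable, select true literals and use the paths labelled by false literals. □

**The pattern.** Obtain $G'$ from $G$ by replacing every edge $uv$ by a path $u,a,b,v$. The vertices of $H$ are those of $G'$, a copy $v'$ of each $v\in V(G')$, and *hubs* $h_1,\dots,h_k$. We take $W=V$ and the following edges:

- positive edges $\{v,v'\}$ for $v\in V(G')$, and $\{h_c,v\}$ for $1\le c\le k$ and $v\in T_c$;
- for each path $u,a,b,v$ as above, the *short* negative edges $\{u,a\}$ and $\{b,v\}$, and the *long* negative edge $\{a,b,h_1,\dots,h_k\}$.

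This pattern $\Sigma_\varphi$ is reduced, and its positive edges form a forest. Its negative edges correspond to the edges of $G'$. Since $|E(G)|=O(m^4)$ and $k=O(m^3)$, we have $N=O(m^7)$.

Informally, a hub $h_c$ can be fixed to 1 only together with a vertex of $T_c$. As long as one hub is not fixed, it lies in all long edges and neutralizes the odd cycles of $G'$.

**Proposition 4.** *If $\varphi$ is unsatisfiable, then $\Sigma_\varphi$ is exact.*

*Proof.* We verify Theorem 1(b). Let $U$ be closed. A component of $U$ either contains exactly one hub and no subdivision vertex, or is a subset of some $\{v,v'\}$. Thus $M(U)$ is a 0/1 matrix. Consider a cycle submatrix.

Suppose first that none of its columns contains a hub. Then it describes a cycle of $G'$ of the same length. This cycle misses a vertex of every $T_c$:

- if $h_c\in U$, all vertices of $T_c\cap U$ lie in the component of $h_c$, so the cycle misses all of $T_c$;
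- if $h_c\notin U$, closedness gives an edge $\{h_c,v\}$ disjoint from $U$, so the cycle misses $v\in T_c$.

By Lemma 3, the cycle is a subdivision of an even cycle of $G$. Its length is three times an even number.

Suppose now that some column $K$ contains a hub. Call a column *white* if it contains a subdivision vertex, and *black* otherwise. Each short row of the submatrix joins a black and a white column. Each long row joins $K$ to one other column. If that other column is always white, the colours alternate and the order is even.

Otherwise, a long row joins $K$ to another column $K'$ containing a hub. Every long edge meets both $K$ and $K'$, and the order is at least 3, so this is the only long row. Any other row is short and has a 1 in a white column. That column needs a second 1. But a subdivision vertex lies in only one short and one long edge, and the only long row has its ones in $K$ and $K'$. This is a contradiction. □

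Write $\mathrm{STAB}(G_0)$ for the stable set polytope of a graph $G_0$.

**Proposition 5.** *If $\varphi$ is satisfiable, then $\Sigma_\varphi$ is not exact. Moreover, if a relaxation $P$ is exact for $\Sigma_\varphi$, then for every graph $G_0$ on $\{1,\dots,m\}$, the polytope $\mathrm{STAB}(G_0)$ is a projection of an affine section of $P$.*

*Proof.* Take a transversal $u_1,\dots,u_k$ from Lemma 3, with $u_c\in T_c$. For each pair $i<j$, let $\pi_{ij}$ be a path of $G'$ through the corresponding chain that avoids the transversal. These paths have odd length.

The paths $\pi_{12},\pi_{23},\pi_{13}$ give a negative special cycle. It is exposed, because each edge $\{h_c,u_c\}$ is disjoint from it. So $\Sigma_\varphi$ is not exact.

Write $t_v=y_{\{v,v'\}}$. Let $P'$ be the section of $P$ defined by

- $y_{\{h_c,u_c\}}=1$ for all $c$;
- $y_e=0$ for each negative edge $e$ corresponding to an edge of a path $\pi_{ij}$ with $ij\in E(G_0)$;
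- $t_a+t_b=1$ for the second, fourth, … edge $ab$ of each of these paths.

We claim that the projection of $P'$ onto $(t_1,\dots,t_m)$ is $\mathrm{STAB}(G_0)$.

Take a point of $P'$, let $\xi$ be given by Lemma 2, and put $\tau_v=\xi_v\xi_{v'}$. Almost surely all hubs equal 1, and hence $\tau_a+\tau_b\le1$ on every edge $ab$ of the paths considered. On the even-numbered edges we also have $\mathbb E(\tau_a+\tau_b)\ge t_a+t_b=1$, so equality holds almost surely.

Subtracting these equations from the sum of the inequalities for the odd-numbered edges of $\pi_{ij}$ gives $\tau_i+\tau_j\le1$. Therefore $(\mathbb E\,\tau_i)_{i\le m}\in\mathrm{STAB}(G_0)$. Since $0\le t_i\le\mathbb E\,\tau_i$, we also have $(t_i)_{i\le m}\in\mathrm{STAB}(G_0)$.

Conversely, let $(x_1,\dots,x_m)$ be the incidence vector of a stable set. Each path $\pi_{ij}$ with $ij\in E(G_0)$ has an end of value 0. Starting next to that end, give its inner vertices the values $1,0,\dots,1,0$. Set all hubs and all $u_c$ to 1, set the remaining vertices of $G'$ to 0, and let $x_{v'}=x_v$. The corresponding integer point lies in $P'$ and projects to the given vector. The claim follows by convexity. □

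**Theorem 6** (Lee, Raghavendra and Steurer [15, Corollary 1.2]). *For every $m$ there is a graph $G_0$ on $m$ vertices such that $\mathrm{STAB}(G_0)$ has size at least $2^{\Omega(m^{1/13})}$.*

Sections and projections do not increase size. Thus, if $\varphi$ is satisfiable, every exact relaxation has size at least $2^{\Omega(m^{1/13})}$. As $N=O(m^7)$ and $7/100<1/13$, this exceeds $2^{N^{1/100}}$ for large $m$. Together with Propositions 4 and 5, this proves Theorem 2.

## 5 Proof of the result for bounded degree

Balancedness of a 0/1 matrix can be tested in polynomial time [3]. To prove Theorem 3, we reduce the pattern, check that $M(V)$ is a 0/1 matrix, and test $M(U_Z)$ for all $Z\subseteq F^+$ of cardinality $O(d^2\log d)$. This is correct by Theorem 1 and the following proposition.

**Proposition 6.** *Let $\Sigma$ be reduced, with edges of size at most $d$, and let $M(V)$ be a 0/1 matrix. If $M(U)$ is unbalanced for some closed $U$, then $M(U_Z)$ is unbalanced for some $Z\subseteq F^+$ with $|Z|=O(d^2\log d)$.*

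Claims 1 and 2 below adapt the analysis of smallest odd cycles by Conforti and Rao [4], which underlies the cleaning step of [3]. Claim 3 handles the merging of components. Its last step uses the fact that a disjunction has exponentially many monomials, an argument familiar from the study of sparse polynomials (see, e.g., [14]).

*Proof.* Among the odd cycle submatrices of all matrices $M(U)$ with $U$ closed, choose one of least order $p$. Let its rows be $R=\{e_1,\dots,e_p\}$ and its columns $X_1,\dots,X_p$, where $X_j$ meets $e_j$ and $e_{j+1}$. The set $X=\bigcup_jX_j$ is closed by Lemma 1. Hence $X=U_{\mathcal Z}$, where $\mathcal Z$ consists of the members of $F^+$ disjoint from $X$.

For $K\subseteq V$, let $S(K)$ be the set of rows in $R$ that meet $K$, and define the *weight* $\mu(K)=\sum_{e\in R}|e\cap K|$. If $K$ lies in one component of $V$, then $\mu(K)=|S(K)|$. Call a component *heavy* if its weight is at least 3.

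It suffices to find a small $Z\subseteq\mathcal Z$ such that $U_Z$ has no heavy component. For then the component of $U_Z$ containing $X_j$ meets exactly the rows $e_j,e_{j+1}$ of $R$, and these $p$ components give an odd cycle submatrix.

**Claim 1.** *Let $Z\subseteq\mathcal Z$. Every heavy component of $U_Z$ has odd weight, and any two heavy components of $U_Z$ meet a common row of $R$.*

Let $K,K'$ be heavy components, possibly equal. The set $K\cup K'\cup X$ is closed. Indeed, a vertex outside $U_Z$ lies in a member of $Z$. A vertex of $U_Z\setminus(K\cup K'\cup X)$ lies in a member of $\mathcal Z$, and that member cannot meet $K$ or $K'$. The components of this closed set are $K$, $K'$, and the $X_j$ not contained in them.

Arrange $e_1,\dots,e_p$ on a circle, regarding $X_j$ as the step from $e_j$ to $e_{j+1}$. The set $S(K)$ divides the circle into at least three arcs. On an arc of length $\ell\ge2$, no step is contained in $K$. So the steps of this arc, together with $K$, give a cycle submatrix of order $\ell+1<p$. By the choice of $p$, the length $\ell$ is odd. Thus all arcs have odd length. Their lengths sum to $p$, so their number $\mu(K)$ is odd.

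Now suppose that $S(K)$ and $S(K')$ are disjoint. Their union divides the circle into an even number of arcs. Call an arc *mixed* if it has one end in each set. The number of mixed arcs is even and positive; list them cyclically as $I_1,\dots,I_{2t}$. The other arcs are even in number and have odd lengths. Hence the mixed arcs have odd total length, and for some $j$ the lengths $\ell,\ell'$ of $I_j,I_{j+t}$ have odd sum.

These two arcs have no common end. For $t\ge2$, they are not consecutive mixed arcs. For $t=1$, each of $S(K)$ and $S(K')$ forms a single run with at least three members. Also, no step of a mixed arc is contained in $K$ or $K'$, since both of its rows would then belong to the same set.

The steps of the two arcs, together with $K$ and $K'$, therefore give a cycle submatrix of odd order $\ell+\ell'+2$. It uses only four rows of $S(K)\cup S(K')$, so its order is less than $p$. This contradiction proves Claim 1.

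Since $M(V)$ is a 0/1 matrix, Claim 1 implies that *for each $Z\subseteq\mathcal Z$, a component of $V$ contains at most one heavy component of $U_Z$.*

**Claim 2.** *At most $d$ components of $V$ are heavy.*

By Claim 1 with $Z=\emptyset$, the sets $S(\Gamma)$ of the heavy components $\Gamma$ of $V$ intersect pairwise. Suppose that they have no common row, and take a minimal subfamily with empty intersection. It has at least three members. For each of three of them, choose a row lying in all the other members. This gives a cycle submatrix of $M(V)$ of order 3, so $p=3$. But then every $S(\Gamma)$ equals $R$, a contradiction. Hence one row meets all heavy components, and it has at most $d$ vertices.

Say that $Z\subseteq\mathcal Z$ *clears* a component $\Gamma$ of $V$ if $\Gamma$ contains no heavy component of $U_Z$. The family $\mathcal Z$ clears every component.

**Claim 3.** *Every heavy component $\Gamma$ of $V$ is cleared by a family of cardinality $O(d\log d)$.*

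Let $Z$ be a smallest family clearing $\Gamma$, and put $k=|Z|$ and $D=\bigcup Z$. Then $D\subseteq\Gamma$ and $|D|\le kd$. Call the components of $\Gamma\setminus D$ *pieces*. Each piece has weight at most 2.

For $Y\subseteq Z$, let $D_Y=D\cap U_{Z\setminus Y}$ be the set of vertices restored when $Y$ is dropped from $Z$. If $Y\ne\emptyset$, then $\Gamma$ contains exactly one heavy component $K_Y$ of $U_{Z\setminus Y}$, and its weight is odd. We abbreviate $D_{\{g\}},K_{\{g\}}$ to $D_g,K_g$.

The component $K_g$ is not a piece, so it meets $D_g$. As $D_g\subseteq g$, it contains $D_g$. By uniqueness, $K_g\subseteq K_Y$ for all $g\in Y$. Every vertex of $D_Y$ lies in some $g\in Y$, together with the nonempty set $D_g$. Consequently,

$$K_Y\text{ is the union of }D_Y\text{ and the pieces adjacent to }D_Y. \tag{4}$$

Let $L$ be a piece of weight 1, and let $u$ be its vertex in a row of $R$. Then $u\notin X$, since a piece meeting $X$ contains some $X_j$. Choose $g_L\in\mathcal Z$ containing $u$, and note that $g_L\subseteq L\cup D$. We show that

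$$\text{if }|Y|\ge2,\text{ then }\quad L\subseteq K_Y\iff g_L\cap D_Y\ne\emptyset. \tag{5}$$

The implication from right to left follows from (4). For the other, suppose that $L\subseteq K_Y$ and $g_L\cap D_Y=\emptyset$. Put $Z'=(Z\setminus Y)\cup\{g_L\}$. Passing from $U_{Z\setminus Y}$ to $U_{Z'}$ removes only vertices of $L$, including $u$. Thus $K_Y\setminus g_L$ is a union of components of $U_{Z'}$, of even total weight $\mu(K_Y)-1$.

Since $|Z'|<k$, the family $Z'$ does not clear $\Gamma$. So exactly one of these components is heavy, and its weight is odd. By parity, another one, say $J$, has weight 1.

Now $J\not\subseteq L$, because $u$ was removed. The pieces other than $L$ are intact, so $J$ meets $D_Y$ by (4). Hence $J$ contains $D_g$ for some $g\in Y$, and with it all of $K_g\setminus L$. This set has weight at least 2, a contradiction. This proves (5).

Let $\eta\in\{0,1\}^Z$ be the incidence vector of $Y$. For $v\in D$, the monomial $m_v=\prod_{g\in Z:\,v\in g}\eta_g$ indicates whether $v\in D_Y$. Over $\mathrm{GF}(2)$, define

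$$q(\eta)=\sum_{v\in D}\mu(\{v\})\,m_v+\sum_{L:\ \mu(L)=1}\Bigl(1-\prod_{v\in g_L\cap D}(1-m_v)\Bigr).$$

Then $q(\mathbf 0)=0$. By (4) and (5), $q(\eta)\equiv\mu(K_Y)\equiv1\pmod 2$ whenever $|Y|\ge2$. After multilinear reduction, every monomial of $q$ comes from a product of at most $d$ of the $m_v$. So $q$ has at most $(kd+1)^d$ monomials.

Choose a maximal set $Y_0$ on which $q$ vanishes. Then $|Y_0|\le1$. Fixing $\eta_g=1$ for $g\in Y_0$ does not increase the number of monomials, and it turns $q$ into the disjunction of the remaining variables. The unique multilinear polynomial for this disjunction has $2^{k-|Y_0|}-1$ monomials. Therefore

$$2^{k-1}-1\le(kd+1)^d,$$

which gives $k=O(d\log d)$ and proves Claim 3.

Finally, take the union of the families from Claim 3 over the heavy components of $V$. By Claim 2, it has cardinality $O(d^2\log d)$, and it clears every component of $V$. □
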